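# Outage-Optimal Tracking of Dynamic Sparse Channels with Gaussian Pilots and Arbitrary Path Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how often a receiver must fall short of oracle least squares (oracle-LS) when it tracks a $K$-sparse channel of length $N$ with arbitrary path magnitudes. Each time slot provides $M>K$ Gaussian measurements in Gaussian noise of known power. When the measurement matrix is redrawn in every slot, we give a causal polynomial-time algorithm that keeps noise plus distortion within a factor $1+\epsilon$ of the oracle-LS level. Its expected number of outages is $O(\ln N/(\epsilon(M-K)))$ per new path delay, plus $O(Me^{-c\epsilon^2(M-K)})$ per slot. A converse for all receivers, including noncausal ones, matches the main term of our bound when $N/K$ and $\epsilon^2(M-K)$ are large, $\epsilon(M-K)\le cK\ln(N/K)$, and at least $2K$ new delays are allowed. We also treat a time-invariant matrix used for $\tau$ slots. If the gains have independent random signs, at most $(1-\gamma)M$ delays occur, and $M\ge C_\gamma\ln^3(2N\tau)$, then with high probability a matching pursuit has distortion linear in the noise power in all but $O_\gamma(\ln(N\tau))$ slots. For constant gains, no such guarantee is possible.

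## I. Introduction

A coherent broadband receiver has to estimate its channel in every time slot. An oracle that knows the $K$ path delays can do so with slightly more than $K$ pilots. Compressive sensing (CS) algorithms such as orthogonal matching pursuit [2] and iterative hard thresholding [3] do not need the delays, but they need on the order of $K\ln(N/K)$ pilots. In noise this cost is unavoidable for a single slot [4].

Path delays usually persist much longer than path gains. Zhu *et al.* [1] exploit this in structured matching pursuit (SMP), which detects the common taps first and then tracks the dynamic ones. Their simulations approach oracle-LS as the delays become static. However, their distortion analysis uses the restricted isometry property (RIP) of order $2K+1$, which already suffices to reconstruct each slot separately. It therefore does not show what the temporal correlation is worth.

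Other studies answer this question in part. Modified-CS [5] and weighted $\ell_1$ minimization [6] need fewer measurements once a good support estimate is supplied. The theorems that maintain such an estimate over time [7], [8] assume an RIP of order at least $K$, an accurate initialization, and conditions on the small coefficients. Message passing over time [9] relies on a statistical signal model. For a fixed support, the logarithm can be removed by using many slots [10]–[13], but these results assume noiseless data or depend on the weakest gains or the conditioning of the gain matrix. The obstacle in general is that a tap can hide below the noise for a long time and then become strong together with many others.

In this paper, we put no condition on the path magnitudes, and we count the slots in which reconstruction fails. Let $\Delta$ be the total number of new delays, including the first $K$. For Gaussian pilots and known noise power, we prove three results.

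1. With time-varying pilots and arbitrary gains, a causal polynomial-time algorithm comes within a factor $1+\epsilon$ of oracle-LS in all but $O(\Delta\ln N/(\epsilon(M-K)))$ slots on average, apart from an exponentially small outage rate (Theorem 1). It needs no initialization and allows $M=K+o(K)$.
2. With the time-invariant pilots of [1], random signs of the gains can replace fresh pilots. A constant-factor guarantee holds in all but logarithmically many slots, provided that $M$ exceeds the number of occurring delays by a fixed factor larger than one and is at least polylogarithmic (Theorem 2).
3. Both counts have optimal order in the ranges specified in Section V. If neither the pilots nor the gains vary and $M=O(K)$, the number of failures can be a power of $N/K$ (Theorem 3).

The key idea is that a failed slot reveals an amount of information about the delays that is proportional to the number of spare pilots, whatever the magnitudes are. We borrow mistake-driven multiplicative updates and weight sharing from online learning [14], [15]. We also use model-based thresholding [16], cross validation [17], the decoupling argument of [2], and the treatment of observations as a subspace in [11], [12].

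Section II describes the model, and Section III the algorithms. Section IV analyzes them, Section V proves the converse results, and Section VI concludes.

*Notation:* Boldface letters denote vectors and matrices. The symbols $(\cdot)^H$, $(\cdot)^\dagger$ and $\|\cdot\|$ denote conjugate transpose, pseudoinverse, and Euclidean or operator norm. A set subscript selects entries or columns. A *Gaussian* matrix has independent $\mathcal{CN}(0,1)$ entries. $G_a$ is a sum of $a$ independent unit exponential variables. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## II. System Model

Let $1\le K<M\le N$ and $m=M-K$. The receiver observes

$$
\mathbf y^{(t)}=\boldsymbol\Phi^{(t)}\mathbf h^{(t)}+\mathbf n^{(t)},\qquad t=1,\dots,\tau. \tag{1}
$$

Each $\boldsymbol\Phi^{(t)}$ is a known $M\times N$ Gaussian matrix. The pilots are *time-varying* if these matrices are independent, and *time-invariant* if they are equal. The noise vectors are independent $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ with known $\sigma>0$. The channel, the pilots and the noise are mutually independent.

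The channel $\mathbf h^{(t)}$ vanishes outside an unknown path delay set $\Gamma^{(t)}$ of size $K$. Gains inside this set are arbitrary and may be zero. With $\Gamma^{(0)}=\varnothing$, define

$$
\Delta=\sum_{t=1}^{\tau}|\Gamma^{(t)}\setminus\Gamma^{(t-1)}|.
$$

The model of [1] with $L$ common taps has $\Delta\le K+(\tau-1)(K-L)$.

Estimation error raises the noise seen by a data detector by the factor

$$
\mathcal E^{(t)}=1+\|\hat{\mathbf h}^{(t)}-\mathbf h^{(t)}\|^2/\sigma^2.
$$

Oracle-LS has $\mathbb E\,\mathcal E^{(t)}=M/m$. For $0<\epsilon\le1$, slot $t$ is an *$\epsilon$-outage* if

$$
\mathcal E^{(t)}>(1+\epsilon)M/m. \tag{2}
$$

We call the channel *fast fading* if $h_i^{(t)}=\xi_i^{(t)}a_i^{(t)}$, where the $a_i^{(t)}$ are arbitrary complex numbers and the $\xi_i^{(t)}$ are independent fair signs. By conditioning, this covers independent Rayleigh fading with any time-varying power profile, as well as the Gaussian gains simulated in [1].

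## III. The Proposed Algorithms

### A. Time-Varying Pilots

Algorithm 1 keeps a weight $p_i\in(0,1)$ for each tap. Taps with weight near one are treated as common and are projected out. The others are sought by thresholding, at a cost that decreases with their weight. Several confidence levels are tried in parallel, which lets the algorithm forget taps that have disappeared.

The parameters are

$$
q=\frac{\epsilon m}{4},\quad J=\Big\lceil\log_2\Big(2+\frac{16K}{q}\Big)\Big\rceil,\quad p_0=\frac K{2N},\quad \eta=\frac{\kappa}{3072},\quad \beta=\min\Big\{\frac12,\frac{\eta^22^{-J}q}{3K}\Big\},
$$

where $\kappa$ is the absolute constant of Lemma 2.

**Algorithm 1 (weighted tracking pursuit).** Start with all $p_i=p_0$. In each slot, do the following.

1. For $j=1,\dots,J$, put $T_j=\{i:p_i\ge1-2^{-j}\}$ and $v_j=K+q-|T_j|$. Call level $j$ *usable* if
$$
q+\sum_{i\notin T_j}p_i\le2v_j. \tag{3}
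$$
Run steps 2–5 for each usable level, writing $T=T_j$, $v=v_j$ and $n=M-|T|$.

2. From $\boldsymbol\Phi_T$, compute an orthonormal basis $\mathbf Q$ of the orthogonal complement of its range. Take three disjoint blocks $(\mathbf w_b,\mathbf A_b)$, $b=1,2,3$, of $r=\lfloor n/3\rfloor$ rows of $(\mathbf Q^H\mathbf y,\mathbf Q^H\boldsymbol\Phi_{T^c})$.

3. Give tap $i$ the cost $\ell_i=\lceil\ln(e/p_i)\rceil$. Let $\mathcal M$ be the family of subsets of $T^c$ of total cost at most $\kappa v$. Let $\mathcal P$ return a nearest vector supported on a member of $\mathcal M$. Starting from $\hat{\mathbf x}=\mathbf 0$, perform $\lceil\log_2(2+\|\mathbf w_1\|/\sigma)\rceil$ iterations of
$$
\hat{\mathbf x}\leftarrow\mathcal P\big(\hat{\mathbf x}+\mathbf A_1^H(\mathbf w_1-\mathbf A_1\hat{\mathbf x})/r\big).
$$

4. The level *passes* if $\|\mathbf w_2-\mathbf A_2\hat{\mathbf x}\|^2/r\le(1+2\epsilon/3)\sigma^2n/m$. Otherwise it *fails*.

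5. If it fails, compute for each $i\notin T$, with $\mathbf a_i$ the corresponding column of $\mathbf A_3$,
$$
\boldsymbol\rho_i=\mathbf w_3-\mathbf A_3\hat{\mathbf x}+\mathbf a_i\hat x_i,\qquad z_{ij}=\eta\Big(\frac{|\mathbf a_i^H\boldsymbol\rho_i|^2}{\|\boldsymbol\rho_i\|^2}-1\Big),\qquad \omega_{ij}=\frac{2^{-j-1}}{1-p_i}.
$$

6. Using the first passing level, output $\hat{\mathbf h}_{T^c}=\hat{\mathbf x}$ and $\hat{\mathbf h}_T=\boldsymbol\Phi_T^\dagger(\mathbf y-\boldsymbol\Phi_{T^c}\hat{\mathbf x})$. If no level passes, *flag* the slot and output $\mathbf 0$.

7. If any level failed, update the weights.
   - (a) Add $\sum_j\omega_{ij}z_{ij}$ to the log-odds $\ln(p_i/(1-p_i))$. The sum runs over the failed levels with $i\notin T_j$.
   - (b) If now $\sum_ip_i>K+1$, lower all log-odds by a common amount so that the sum lies in $[K,K+1]$.
   - (c) Replace each $p_i$ by $(1-\beta)p_i+\beta p_0$.

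The projection $\mathcal P$ is a knapsack problem with integer costs and capacity at most $M$, so it takes $O(MN)$ operations. Apart from a scalar bisection in step 7(b), a slot costs $O\big(JMN(M+\log(2+\|\mathbf y\|/\sigma))\big)$ operations.

### B. Time-Invariant Pilots

With a fixed matrix, a false tap may correlate with the residual in the same way in many slots. Algorithm 2 prevents this by collecting evidence only along mutually orthogonal directions. Fix $0<\gamma\le1/2$ and put

$$
\lambda=\ln(2N\tau),\qquad \delta=2^{-18}\gamma^3,\qquad \Lambda=4\lambda/\delta.
$$

**Algorithm 2 (cumulative matching pursuit).** Start with $T=\varnothing$, all scores $s_i=0$, and no stored observations. In each slot, do the following.

1. Put $\mathbf r=\mathbf y-\boldsymbol\Phi_T\boldsymbol\Phi_T^\dagger\mathbf y$. Let $\mathbf u$ be the normalized component of $\mathbf y$ orthogonal to $\boldsymbol\Phi_T$ and to all stored observations, or zero if that component vanishes.
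2. If some $i\notin T$ satisfies
$$
|\boldsymbol\phi_i^H\mathbf r|^2>\Lambda\|\mathbf r\|^2\quad\text{or}\quad s_i+|\boldsymbol\phi_i^H\mathbf u|^2-1-\delta>\Lambda, \tag{4}
$$
add the smallest such $i$ to $T$ and return to step 1.
3. Output the LS estimate supported on $T$.
4. If $\|\mathbf r\|>8\sigma\sqrt M$, *flag* the slot, store $\mathbf y$, and add $|\boldsymbol\phi_i^H\mathbf u|^2-1-\delta$ to $s_i$ for every $i\notin T$.

Step 1 runs at most $\tau+N$ times in total, so this algorithm also takes polynomial time.

## IV. Performance Analysis

We use three standard Gaussian facts. The first is *norm concentration*:

$$
\Pr(|G_a/a-1|>s)\le2e^{-cs^2a}\ \ (0<s\le1),\qquad \Pr(G_a>s)\le2^ae^{-s/2}\ \ (s>0).
$$

The second is *eigenvalue concentration* [18]. Let $\mathbf B$ be an $a\times b$ Gaussian matrix with $a\ge b$, and let $0<s\le1$. Except with probability $Cae^{-cs^2a}$, all eigenvalues of $\mathbf B^H\mathbf B$ lie between $(\sqrt a-\sqrt b)^2-sa$ and $(\sqrt a+\sqrt b)^2+sa$.

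The third is the *LS error law*. Let $\mathbf B$ be $M\times b$ Gaussian with $n=M-b\ge2$, and let $\boldsymbol\xi$ be an independent Gaussian vector. Then $X=\|\mathbf B^\dagger\boldsymbol\xi\|^2$ is distributed as a ratio $G_b/G_{n+1}$ of independent variables. Hence

$$
\mathbb E(1+X)=\frac Mn,\qquad \operatorname{Var}X=\frac{bM}{n^2(n-1)},\qquad \Pr\Big(\Big|\frac{1+X}{M/n}-1\Big|>\frac\epsilon{20}\Big)\le Ce^{-c\epsilon^2n}. \tag{5}
$$

### A. Tracking with Time-Varying Pilots

Put $\mathcal L=\ln\big(2N/\min\{K,\epsilon m\}\big)$.

**Theorem 1.** *With time-varying Gaussian pilots, for every $0<\epsilon\le1$ and every channel sequence of Section II, the expected number of $\epsilon$-outages of Algorithm 1 is at most*

$$
C\,\frac{\Delta\,\mathcal L}{\epsilon(M-K)}+C\tau M e^{-c\epsilon^2(M-K)}. \tag{6}
$$

We may assume that $\epsilon^2m$ exceeds a large constant, since otherwise (6) exceeds $\tau$ and any output will do. Write $\zeta$ for a bound of the form $Ce^{-c\epsilon^2m}$.

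At the start of each slot, $\sum_ip_i\le K+1$, and the weights are independent of the current pilots and noise. We condition on the past and omit the superscript $t$. A usable level satisfies

$$
v\ge q/2,\qquad n=m-q+v\ge\max\{v,m/2\},\qquad r-1\ge n/4.
$$

Put $\mathbf x=\mathbf h_{T^c}$. Given $\boldsymbol\Phi_T$, the three blocks are independent Gaussian measurements of $\mathbf x$ with noise power $\sigma^2$.

We first show that the usable levels always have enough spare dimensions in total.

**Lemma 1.** $\sum_{j\ \mathrm{usable}}2^{-j}v_j\ge q/40$.

*Proof.* Let $d_j=\sum_{i\in T_j}(1-p_i)$. Then $v_j\ge q-1+\sum_{i\notin T_j}p_i-d_j$, so level $j$ is usable whenever $d_j\le q/2-1$. Since $|T_J|\le2(K+1)\le4K$, we have $d_J\le q/4$, and level $J$ is usable.

If all levels are usable, level 1 contributes at least $q/4$. Otherwise let $l$ be the largest unusable level. For $j>l$, every tap in $T_{j-1}\setminus T_j$ has weight at least $1/2$, so (3) gives $|T_{j-1}\setminus T_j|\le4v_j$. Therefore

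$$
q/5\le d_l-d_J\le\sum_{j>l}2^{1-j}|T_{j-1}\setminus T_j|\le8\sum_{j>l}2^{-j}v_j.\qquad\blacksquare
$$

The next lemma adapts the usual analysis of hard thresholding [3], [16] to the costs $\ell_i$.

**Lemma 2.** *There is an absolute constant $0<\kappa\le1/144$ such that, at a usable level and except with probability $\zeta$,*

$$
\|\mathbf x-\hat{\mathbf x}\|\le6\min_{U\in\mathcal M}\|\mathbf x_{U^c}\|+\tfrac12\sigma\sqrt{v/n}. \tag{7}
$$

*Proof.* Let $\mathcal M_3$ consist of the subsets of $T^c$ of cost at most $3\kappa v$. For $s\ge1$ we have $e^{-s\ell_i}\le e^{-s}p_i$, so (3) gives

$$
|\mathcal M_3|\le e^{3s\kappa v}\prod_{i\notin T}(1+e^{-s\ell_i})\le\exp(3s\kappa v+2e^{-s}v).
$$

Given any $\nu>0$, we can thus choose $s$ and then $\kappa$ so that $\mathcal M_3$ has at most $e^{\nu v}$ members, each of size at most $\nu v$.

Let $\mathbf x_*$ be the restriction of $\mathbf x$ to a minimizing set in (7). Put $\mathbf B=\mathbf A_1/\sqrt r$ and $\mathbf e=(\mathbf w_1-\mathbf A_1\mathbf x)/\sqrt r$. Given $\mathbf e$, the variable $\|\mathbf B_V^H\mathbf e\|^2$ is distributed as $\|\mathbf e\|^2G_{|V|}/r$. For a small absolute $\nu$, concentration and a union bound show that the following hold for all $V\in\mathcal M_3$, except with probability $Ce^{-cv}\le\zeta$:

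$$
\|\mathbf B_V^H\mathbf B_V-\mathbf I\|\le\tfrac14,\qquad \|\mathbf B_V^H\mathbf e\|\le\tfrac1{16}\sigma\sqrt{v/n},
$$

$$
\|\mathbf B(\mathbf x-\mathbf x_*)\|^2\le\tfrac54\|\mathbf x-\mathbf x_*\|^2,\qquad \|\mathbf w_1\|^2\ge r\|\mathbf x\|^2/4.
$$

Let $\mathbf x^{l+1}=\mathcal P(\mathbf g)$ be the iterate after $\mathbf x^l$. Let $V\in\mathcal M_3$ be the union of the supports of $\mathbf x^l$, $\mathbf x^{l+1}$ and $\mathbf x_*$. Since $\mathbf x^{l+1}$ is at least as close to $\mathbf g$ as $\mathbf x_*$ is,

$$
\|\mathbf x^{l+1}-\mathbf x_*\|\le2\|(\mathbf g-\mathbf x_*)_V\|\le\tfrac12\|\mathbf x^l-\mathbf x_*\|+\tfrac52\|\mathbf x-\mathbf x_*\|+\tfrac18\sigma\sqrt{v/n}.
$$

After the prescribed number of iterations, the initial error contributes at most $\sigma\|\mathbf x\|/\|\mathbf w_1\|\le4\sigma/\sqrt n\le\frac14\sigma\sqrt{v/n}$. Summing the geometric series and adding $\|\mathbf x-\mathbf x_*\|$ proves (7). $\blacksquare$

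Put $R=\sigma^2+\|\mathbf x-\hat{\mathbf x}\|^2$ and $b_i=n|x_i|^2/R$. The next lemma says that a level either gives an accurate estimate or leaves much evidence on the true taps. The second conclusion holds even though each tap is credited with no more than its cost.

**Lemma 3.** *At a usable level, each of the following implications is violated with probability at most $\zeta$.*

*(i) If the level passes, its estimate in step 6 is not an $\epsilon$-outage.*

*(ii) If the level fails, then $\sum_{i\notin T}\min\{b_i,\ell_i\}\ge\kappa v$.*

*Proof.* Given block 1, the test statistic is distributed as $RG_r/r$.

(i) Except with probability $\zeta$, passing implies $R\le(1+5\epsilon/6)\sigma^2n/m$. We have

$$
\hat{\mathbf h}_T-\mathbf h_T=\boldsymbol\Phi_T^\dagger\big(\boldsymbol\Phi_{T^c}(\mathbf x-\hat{\mathbf x})+\mathbf n\big).
$$

Given $\boldsymbol\Phi_T$, the components of $\boldsymbol\Phi_{T^c}$ and $\mathbf n$ in its range are independent of $\hat{\mathbf x}$. Hence $\mathcal E=(R/\sigma^2)(1+X)$ with $X$ as in (5). The claim follows from $(1+5\epsilon/6)(1+\epsilon/20)\le1+\epsilon$.

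(ii) Note that $n-v=(1-\epsilon/4)m$ and $(1+2\epsilon/3)(1-\epsilon/4)\ge1+\epsilon/4$. Except with probability $\zeta$, failing therefore implies $R\ge\sigma^2n/(n-v)$, that is, $\|\mathbf x-\hat{\mathbf x}\|^2\ge Rv/n$. Since $\sigma^2\le R$, (7) then gives

$$
\sum_{i\notin U}b_i\ge v/144\qquad\text{for every }U\in\mathcal M.
$$

Take $U=\{i:b_i>\ell_i\}$. If $U\notin\mathcal M$, its taps contribute more than $\kappa v$ to the sum in (ii). If $U\in\mathcal M$, the other taps contribute at least $v/144\ge\kappa v$. $\blacksquare$

We measure progress by the code length of the true delay set:

$$
\Psi=-\sum_{i\in\Gamma}\ln p_i-\sum_{i\notin\Gamma}\ln(1-p_i)\ \ge0.
$$

Adding $z$ to the log-odds of tap $i$ changes $\Psi$ by

$$
f_i(z)=\ln(1-p_i+p_ie^z)-z\,\mathbf 1_{i\in\Gamma}.
$$

This function is convex, and $f_i(0)=0$.

**Lemma 4.** *Given blocks 1 and 2 of a failed level $j$, every $i\notin T_j$ satisfies*

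$$
\mathbb Ef_i(z_{ij})\le(1-p_i)\Big(4\eta^2p_i-\frac{\eta}{192}\min\{b_i,\ell_i,n\}\Big). \tag{8}
$$

*Proof.* The vector $\boldsymbol\rho_i$ equals $\mathbf a_ix_i$ plus independent Gaussian noise of power at most $R$. The squared correlation $\theta$ of $\boldsymbol\rho_i$ and $\mathbf a_i$ is thus at least $|x_i|^2/(|x_i|^2+R)$. Consequently

$$
\mu:=(r-1)\theta\ge\tfrac18\min\{b_i,n\}.
$$

Regressing $\mathbf a_i$ on $\boldsymbol\rho_i$ shows that $|\mathbf a_i^H\boldsymbol\rho_i|^2/\|\boldsymbol\rho_i\|^2$ is distributed as $|\sqrt{\theta G_r}+\sqrt{1-\theta}\,\xi|^2$, with an independent $\xi\sim\mathcal{CN}(0,1)$. Its Laplace transform is

$$
\frac1{1+s}\Big(1-\frac{s\theta}{1+s}\Big)^{r-1}.
$$

It therefore has the law of $G_1+Y$, where $Y$ is an independent sum of $\mathrm{Binomial}(r-1,\theta)$ unit exponentials. Write $z_{ij}=z_0+\eta Y$ with $z_0=\eta(G_1-1)$, and drop the index $i$.

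We have $\mathbb Ez_0=0$ and $\mathbb Ee^{\pm z_0}\le1+2\eta^2$. Thus $\mathbb Ef(z_0)$ equals both $\mathbb E\ln(1-p+pe^{z_0})$ and $\mathbb E\ln(p+(1-p)e^{-z_0})$. Jensen's inequality gives

$$
\mathbb Ef(z_0)\le2\eta^2\min\{p,1-p\}\le4\eta^2p(1-p).
$$

For a tap outside $\Gamma$ we have $Y=0$ and $b=0$, so (8) follows.

For a tap in $\Gamma$, the function $f$ is decreasing. For $z\le\eta\ell$ we have $pe^z\le e^{2\eta}\le2$, and hence $-f'(z)\ge(1-p)/3$. Since $\Pr(z_0\le0)\ge1/2$,

$$
\mathbb Ef(z_0+\eta Y)\le\mathbb Ef(z_0)-\tfrac16\eta(1-p)\,\mathbb E\min\{Y,\ell\}.
$$

Finally,

$$
\mathbb E\min\{Y,\ell\}\ge\ell(1-\mathbb Ee^{-Y/\ell})\ge\ell(1-e^{-\mu/(2\ell)})\ge\tfrac14\min\{\mu,\ell\}.
$$

Together these bounds give (8). $\blacksquare$

*Proof of Theorem 1.* A tap lies outside $T_j$ exactly when $2^{-j}<1-p_i$, so $\sum_j\omega_{ij}\le1$. By convexity, step 7(a) changes $\Psi$ by at most

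$$
\sum_{j\ \mathrm{failed}}\ \sum_{i\notin T_j}\omega_{ij}f_i(z_{ij}).
$$

We can therefore treat the levels separately, although they use the same data.

Condition on blocks 1 and 2 of a failed level. By (3) and (8), the inner sum has mean at most $4\eta^22^{-j}v_j$. If the conclusion of Lemma 3(ii) holds, then $\sum_i\min\{b_i,\ell_i,n\}\ge\kappa v_j$, because $n\ge\kappa v_j$. The mean is then at most

$$
2^{-j-1}\big(8\eta^2-\eta\kappa/192\big)v_j=-4\eta^22^{-j}v_j.
$$

Put $W=\sum_{j\ \mathrm{failed}}2^{-j}v_j$. Since $v_j\le M$, step 7(a) changes $\Psi$ by at most $-4\eta^2\mathbb EW+M\zeta$ in expectation.

Step 7(b) does not increase $\Psi$, since the derivative along the common downward shift is $K-\sum_ip_i\le0$.

Step 7(c) multiplies each $p_i$ by at least $1-\beta$, and each $1-p_i$ by at least $1-\beta p_0$. It raises $\Psi$ by at most $3\beta K$. It is executed only when $W\ge2^{-J}q/2$, so this increase is at most $2\eta^2W$.

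Between slots, both $p_i$ and $1-p_i$ are at least $\beta p_0$. Each of the at most $2\Delta$ changes of membership in $\Gamma$ thus raises $\Psi$ by at most $\ln(1/(\beta p_0))\le C\mathcal L$. Initially $\Psi=-N\ln(1-p_0)\le K\le\Delta$. Summing over the slots and using $\Psi\ge0$, we obtain

$$
2\eta^2\sum_{t}\mathbb EW^{(t)}\le C\Delta\mathcal L+\tau M\zeta.
$$

By Lemma 1, a flagged slot has $W\ge q/40$. By Lemma 3(i), the expected number of unflagged outages is at most $\tau J\zeta$. This proves (6). $\blacksquare$

Suppose that at most $D$ new delays appear per slot after the first. The long-run outage rate is then at most $CD\mathcal L/(\epsilon m)+CMe^{-c\epsilon^2m}$. In particular, if $K\to\infty$ and $D\ln N=o(K)$, then $M=K+o(K)$ pilots attain the oracle-LS level up to a factor $1+o(1)$, with vanishing long-run outage rate.

### B. Tracking with Time-Invariant Pilots

In this subsection, constants may depend on $\gamma$.

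**Theorem 2.** *Let the Gaussian pilots be time-invariant and the channel fast fading. Let $S=\bigcup_t\Gamma^{(t)}$ and $k=|S|$. Suppose that $k\le(1-\gamma)M$ and $M\ge C_\gamma\ln^3(2N\tau)$. With probability at least $1-1/(N\tau)$, Algorithm 2 flags at most*

$$
C_\gamma\,k\ln(2N\tau)/M
$$

*slots, and every other slot has $\|\hat{\mathbf h}^{(t)}-\mathbf h^{(t)}\|^2\le800\sigma^2/\gamma^2$.*

*Proof.* Put

$$
\alpha=\gamma^2/8,\qquad b=\lfloor\alpha M/(200\Lambda)\rfloor,\qquad F=\lceil C_1k\lambda/M\rceil.
$$

Here $b\ge cM/\lambda$. Choose $C_1\ge7/\delta^2$ so large that $k/b\le F/2$. Then $F\le C\lambda$, and the hypothesis on $M$ ensures $F\le\gamma M/2$.

We analyze the *restricted run*, in which only indices in $S$ may be selected, and stop it at its $F$th flag if there is one. Each of the next four steps discards an event of probability at most $e^{-2\lambda}$.

*1) No false tap is selected.* The restricted run is independent of the columns outside $S$. The vectors $\mathbf u$ of the earlier flagged slots and the current $\mathbf u$ are almost surely orthonormal. For $i\notin S$, the second statistic in (4) therefore has conditional law $G_j-j(1+\delta)$ for some $j$.

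Since $\mathbb Ee^{\delta(G_1-1-\delta)}\le1$, this statistic exceeds $\Lambda$ with probability at most $e^{-\delta\Lambda}=e^{-4\lambda}$. The first test in (4) fires with probability $e^{-\Lambda}$. There are at most $2N(\tau+k)\le e^{2\lambda}$ tests. We may thus assume that the actual and restricted runs coincide.

*2) Unflagged slots are accurate.* By concentration, we may assume that

$$
\alpha M\mathbf I\preceq\boldsymbol\Phi_S^H\boldsymbol\Phi_S\preceq5M\mathbf I,\qquad \|\mathbf n^{(t)}\|\le2\sigma\sqrt M\ \text{ for all }t.
$$

Since $T\subseteq S$,

$$
\sqrt{\alpha M}\,\|\mathbf h_{S\setminus T}\|\le\sqrt{\alpha M}\,\|\hat{\mathbf h}-\mathbf h\|\le\|\mathbf r\|+2\sigma\sqrt M. \tag{9}
$$

In an unflagged slot the right side is at most $10\sigma\sqrt M$, which gives the stated distortion.

*3) A flagged channel has a large new component.* Consider a slot that starts with the set $T^-$ and ends with $T$, where $|T\setminus T^-|\le b$. Order $S\setminus T^-$ by decreasing $|a_i|$. Let $U$ consist of its first $8b$ taps, or all of them if there are fewer. Put $\omega=\|\mathbf h_{S\setminus(T^-\cup U)}\|$, and let $\mathcal V$ be the span of the earlier flagged channels. We claim that

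$$
\|(\mathbf h-\mathbf g)_{S\setminus T}\|^2\ge\omega^2/8\qquad\text{for all }\mathbf g\in\mathcal V. \tag{10}
$$

Condition on the past, which fixes $T^-$ and $\mathcal V$. The space $\mathcal V$ has real dimension at most $2F$. By the Sauer–Shelah bound for halfspaces, the signs of $\operatorname{Re}(\bar a_ig_i)$, $i\in S$, form at most $(k+1)^{2F}$ patterns as $\mathbf g$ varies. Here zero counts as positive. Say that tap $i$ *opposes* $\mathbf g$ if $\xi_i$ differs from this sign. Such a tap has $|h_i-g_i|\ge|h_i|$.

For a fixed pattern, fewer than $l/4$ of the first $l$ taps oppose with probability at most $e^{-l/8}$. A union bound over slots, patterns and $l\ge8b$ costs at most $9\tau e^{2F\lambda-b}\le e^{-2\lambda}$, because $M\ge C_\gamma\lambda^3$. Outside this event, for every $l\ge8b$, at least $l/4-b\ge l/8$ of the first $l$ taps oppose $\mathbf g$ and lie outside $T$. Summation by parts against the decreasing sequence $|a_i|^2$ proves (10).

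Now suppose that the slot is flagged. Then $2\sigma\sqrt M<\|\mathbf r\|/4$, and (9) gives $\|\mathbf h_{S\setminus T}\|\le5\|\mathbf r\|/(4\sqrt{\alpha M})$. Expand $\|\mathbf r\|^2=\mathbf r^H\mathbf y$. Since the first test in (4) no longer fires,

$$
\|\mathbf r\|\le\sqrt{8b\Lambda}\,\|\mathbf h_{S\setminus T}\|+\sqrt{5M}\,\omega+2\sigma\sqrt M\le\tfrac12\|\mathbf r\|+\sqrt{5M}\,\omega.
$$

Thus $\omega^2\ge\|\mathbf r\|^2/(20M)$, while $\|\mathbf h_{S\setminus T}\|^2+\sigma^2\le2\|\mathbf r\|^2/(\alpha M)$. With (10), this yields

$$
\|(\mathbf h-\mathbf g)_{S\setminus T}\|^2\ge\frac{\alpha}{320}\big(\|\mathbf h_{S\setminus T}\|^2+\sigma^2\big)\qquad\text{for all }\mathbf g\in\mathcal V. \tag{11}
$$

*4) New components produce evidence.* The selected taps depend on $\boldsymbol\Phi$, so we prove one bound for all possible runs. Condition on the whole channel. Let

$$
\mathbf B=[\boldsymbol\Phi_S,\mathbf n^{(1)}/\sigma,\dots,\mathbf n^{(\tau)}/\sigma].
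$$

This matrix is Gaussian, and $\mathbf y^{(t)}=\mathbf B\mathbf c_t$, where $\mathbf c_t$ consists of $\mathbf h_S^{(t)}$ and the entry $\sigma$ in the $t$th noise coordinate.

A *history* is a choice of slots $t_1<\dots<t_F$ and sets $T_1\subseteq\dots\subseteq T_F\subseteq S$. There are at most $\tau^F(F+1)^k\le e^{\lambda(F+k)}$ histories. Fix one. List the coordinate vectors of $T_1$, then $\mathbf c_{t_1}$, then the coordinate vectors of $T_2\setminus T_1$, then $\mathbf c_{t_2}$, and so on. Orthonormalize this list and complete it to an orthonormal basis $(\mathbf f_l)$.

The vector $\mathbf c_{t_j}$ has position $l_j=|T_j|+j$. Let $\mathbf u_j$ be the $l_j$th Gram–Schmidt vector of the sequence $(\mathbf B\mathbf f_l)$. Define

$$
\theta_j=\|(\mathbf f_{l_j})_S\|^2,\qquad d_j=k-|T_j|,\qquad Z_j=\|\boldsymbol\Phi_S^H\mathbf u_j\|^2.
$$

The vectors $\mathbf B\mathbf f_l$ are independent and Gaussian. By the Gaussian QR decomposition, the coefficients $R_{jl}=\mathbf u_j^H\mathbf B\mathbf f_l$ are independent. They vanish for $l<l_j$ and are $\mathcal{CN}(0,1)$ for $l>l_j$, while $R_{jl_j}^2$ is distributed as $G_{M-l_j+1}$.

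Since $\boldsymbol\Phi_S^H\mathbf u_j=\sum_l\bar R_{jl}(\mathbf f_l)_S$, the variables $Z_j$ are independent. Given $R_{jl_j}$, this vector is Gaussian with a mean of squared norm $\theta_jR_{jl_j}^2$. Its covariance $\boldsymbol\Pi$ satisfies $\boldsymbol\Pi\preceq\mathbf I$ and $\operatorname{tr}\boldsymbol\Pi\ge k-l_j\ge d_j-F$. The Gaussian Laplace transform gives

$$
\mathbb E[e^{-\delta Z_j}\mid R_{jl_j}]\le\exp\big(-\delta(1-\delta)(\operatorname{tr}\boldsymbol\Pi+\theta_jR_{jl_j}^2)\big).
$$

Averaging and using $M-l_j+1\ge\gamma M/2$, we get

$$
\mathbb Ee^{-\delta Z_j}\le\exp\big(-\delta[(1-\delta)(d_j-F)+\theta_j\gamma M/4]\big).
$$

By Markov's inequality and a union bound, we may assume that every history satisfies

$$
\sum_jZ_j\ge\sum_j\Big[(1-\delta)(d_j-F)+\frac{\theta_j\gamma M}4\Big]-\frac{\lambda(F+k+2)}\delta. \tag{12}
$$

*5) Counting the flags.* Suppose that $F$ slots are flagged, and consider the realized history. Its vectors $\mathbf u_j$ are those used by the algorithm. A score is at most $\Lambda$ after each update, and it is frozen when its tap is selected. Also, $\mathbf u_j$ is orthogonal to $\boldsymbol\Phi_{T_j}$. Therefore

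$$
\sum_j\big(Z_j-(1+\delta)d_j\big)=\sum_{i\in S}s_i\le k\Lambda. \tag{13}
$$

At most $k/b\le F/2$ slots add more than $b$ taps, and (11) applies to the other flagged slots. Before normalization, $\mathbf f_{l_j}$ has squared norm at most $\|\mathbf h^{(t_j)}_{S\setminus T_j}\|^2+\sigma^2$. Its part in $S$ has the form $(\mathbf h^{(t_j)}-\mathbf g)_{S\setminus T_j}$ with $\mathbf g\in\mathcal V$. Hence $\theta_j\ge\alpha/320$ for at least $F/2$ indices.

Combining this with (12) and (13) gives

$$
8\delta MF\le\frac{\gamma M}{4}\sum_j\theta_j\le2\delta MF+\frac{7k\lambda}\delta+F\Big(F+\frac\lambda\delta\Big)\le4\delta MF.
$$

The last step uses $C_1\ge7/\delta^2$ and the lower bound on $M$. This is a contradiction, so there are at most $F-1\le C_1k\lambda/M$ flags. The discarded probability is at most $4e^{-2\lambda}\le1/(N\tau)$. $\blacksquare$

Theorem 2 extends to an unbounded horizon by restarting. Suppose that $K\le(1-2\gamma)M$, that $M\ge C_\gamma\ln^3N$, and that at most $D\ge1$ new delays appear per slot, with $D$ known. Frames of $\lceil\gamma M/D\rceil$ slots then satisfy its hypotheses. The distortion bound fails in an expected fraction $O_\gamma(D\ln N/M)$ of the slots.

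## V. Performance Limits

The following converse allows the receiver to be noncausal, randomized and computationally unlimited.

**Theorem 3.** *Let $N\ge CK$, let the pilots be Gaussian, and fix any receiver.*

*(a) Let the pilots be time-varying. Suppose that $0<\epsilon\le1$, $\epsilon^2m\ge C$, $\epsilon m\le cK\ln(N/K)$ and $\Delta_0\ge2K$. Then some channel with $\Delta\le\Delta_0$ causes, in expectation, at least*

$$
c\min\{\tau,\ \Delta_0\mathcal L/(\epsilon m)\}
$$

*$\epsilon$-outages.*

*(b) Let $d\ge1$ and $\tau M\ln(1+2d)\le cK\ln(N/K)$. For either type of pilots, some fast fading channel with a fixed delay set has squared error above $d\sigma^2$ in at least $\tau/2$ slots in expectation.*

*(c) Let the pilots be time-invariant, $d\ge1$, and $1+2d\tau\le(N/K)^{cK/M}$. Then the conclusion of (b) holds for some channel that is constant in time.*

The proof combines the capacity argument used in static CS [4] with a comparison of two posterior samples. The comparison is what resolves the factor $1+\epsilon$.

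**Lemma 5.** *Let $\mathbf e,\mathbf e'$ be conditionally independent and identically distributed given the data. Let $\hat{\mathbf e}$ be a function of the data. For $D_1>D_0\ge0$,*

$$
\Pr(\|\mathbf e-\hat{\mathbf e}\|^2\le D_0)\le\Pr(\|\mathbf e\|^2<D_1)+\frac{(\mathbb E|\mathbf e^H\mathbf e'|^2)^{1/2}}{D_1-D_0}.
$$

*Proof.* Suppose that $\|\mathbf e\|^2\ge D_1$ and $\|\mathbf e-\hat{\mathbf e}\|^2\le D_0$. Then the projection of $\mathbf e$ on the line through $\hat{\mathbf e}$ has squared norm at least $D_1-D_0$. Given the data, this squared norm has mean at most $\|\boldsymbol\Sigma\|\le(\operatorname{tr}\boldsymbol\Sigma^2)^{1/2}$, where $\boldsymbol\Sigma=\mathbb E[\mathbf e\mathbf e^H\mid\text{data}]$. Since $\mathbb E\operatorname{tr}\boldsymbol\Sigma^2=\mathbb E|\mathbf e^H\mathbf e'|^2$, the inequalities of Markov and Jensen finish the proof. $\blacksquare$

*Proof of Theorem 3.* Scale so that $\sigma=1$, and include the receiver's randomness in the data. By averaging, it suffices to construct random channels. Let $\nu$ be a small absolute constant.

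For $u\le K$, take $u$ disjoint groups of $B=\lfloor N/(2u)\rfloor$ positions. Choose one uniform position in each group and give it magnitude $\sqrt{\rho/u}$. Call the resulting vector $\mathbf x$, so that $\|\mathbf x\|^2=\rho$.

Suppose that the mutual information between these positions and the data satisfies

$$
I\le\nu u\ln B. \tag{14}
$$

Let $\mathbf x'$ be an independent sample from the posterior of $\mathbf x$. The informations about the independent positions sum to at most $I$. By Fano's inequality, $\mathbf x$ and $\mathbf x'$ therefore share at most $(I+u\ln2)/\ln B\le2\nu u$ positions on average. Hence

$$
\mathbb E|\mathbf x^H\mathbf x'|^2\le2\nu\rho^2. \tag{15}
$$

*Parts (b) and (c).* Take $u=K$ and $\rho=2d$. In (b), give the taps independent signs in each slot. The Gaussian entropy bound gives $I\le\tau M\ln(1+\rho)$. In (c), keep the channel constant. The average observation is then sufficient, so $I\le M\ln(1+\tau\rho)$.

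In both cases (14) holds. Apply Lemma 5 with $\mathbf e=\mathbf x$, $D_1=2d$ and $D_0=d$. Each slot has squared error at most $d$ with probability at most $2\sqrt{2\nu}\le1/2$.

*Part (a).* Take

$$
u=\min\{K,\lceil\epsilon m\rceil\},\qquad \rho=10\epsilon,\qquad n=m+u\le(1+2\epsilon)m.
$$

Keep $\mathbf x$ constant during an epoch of $t_0=\lfloor\nu u\ln B/(30\epsilon m)\rfloor$ slots, and then redraw it independently. The hypotheses give $t_0\ge1$ and $t_0\ge cu\mathcal L/(\epsilon m)$. The budget allows $1+\lfloor(\Delta_0-K)/u\rfloor\ge\Delta_0/(2u)$ epochs, after which all gains are zero. It remains to show that each slot of these epochs is an outage with probability at least $1/2$.

Place the other $K-u$ taps on a fixed set $T$ outside the groups. Give them independent complex Gaussian gains of very large variance in each slot. Let $\mathbf P$ and $\mathbf Q$ be orthonormal bases of the range of $\boldsymbol\Phi_T$ and of its orthogonal complement. Observing $\mathbf y$ is equivalent to observing $\mathbf Q^H\mathbf y$ and

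$$
\mathbf o=\boldsymbol\Phi_T^\dagger\mathbf y=\mathbf h_T+\boldsymbol\Phi_T^\dagger(\boldsymbol\Phi\mathbf x+\mathbf n).
$$

As the variance grows, the joint law approaches, in total variation, the law in which the vectors $\mathbf o$ are independent of the pilots, the noise and $\mathbf x$. We work under that law, at an arbitrarily small cost in probability.

Only the $n$ projected measurements in each slot of its own epoch carry information about $\mathbf x$. Thus $I\le t_0n\ln(1+\rho)\le30\epsilon mt_0$, and (15) holds. Since $\mathbf o$ is known, estimating $\mathbf h$ is equivalent to estimating

$$
\mathbf e=\big(\mathbf x,\ -\boldsymbol\Phi_T^\dagger(\boldsymbol\Phi\mathbf x+\mathbf n)\big).
$$

We have $1+\|\mathbf e\|^2=(1+\rho)(1+X)$ with $X$ as in (5). Put

$$
D_0=(1+\epsilon)M/m-1,\qquad D_1=(1+2\epsilon)M/m-1.
$$

Since $(1+10\epsilon)(1-\epsilon/20)\ge(1+2\epsilon)^2$, (5) gives $\Pr(\|\mathbf e\|^2<D_1)\le Ce^{-c\epsilon^2m}$.

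A posterior copy $\mathbf e'$ is obtained from $\mathbf x'$ and a fresh copy of $\mathbf P^H\mathbf n$. The pair $(\mathbf x,\mathbf x')$ is independent of $\boldsymbol\Phi_T$ and $\mathbf P^H\boldsymbol\Phi_{T^c}$, because the posterior of $\mathbf x$ depends only on the projected model. Given this pair and $\boldsymbol\Phi_T$, the vector $\mathbf P^H(\boldsymbol\Phi\mathbf x+\mathbf n)$ and its primed copy are jointly Gaussian. Their coordinate pairs are independent, with variances $1+\rho$ and covariance $\mathbf x^H\mathbf x'$.

With $\mathbf W=(\boldsymbol\Phi_T^H\boldsymbol\Phi_T)^{-1}$, it follows that

$$
\mathbb E|\mathbf e^H\mathbf e'|^2=\mathbb E|\mathbf x^H\mathbf x'|^2\ \mathbb E(1+\operatorname{tr}\mathbf W)^2+(1+\rho)^2\,\mathbb E\operatorname{tr}\mathbf W^2.
$$

Given $\mathbf W$, the variable $X$ has mean $\operatorname{tr}\mathbf W$ and variance $\operatorname{tr}\mathbf W^2$. So (5) gives $\mathbb E(1+\operatorname{tr}\mathbf W)^2\le2M^2/m^2$ and $\mathbb E\operatorname{tr}\mathbf W^2\le M^2/m^3$. By Lemma 5 and (15), the slot avoids an outage with probability at most

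$$
Ce^{-c\epsilon^2m}+\sqrt{400\nu+\frac{121}{\epsilon^2m}}\le\frac13,
$$

for small $\nu$ and large $\epsilon^2m$. This proves (a). $\blacksquare$

Suppose that the hypotheses of (a) hold and that $\epsilon^2m\ge C\ln(M\tau)$. Theorems 1 and 3 then show that the minimax expected number of $\epsilon$-outages is

$$
\Theta\Big(\min\Big\{\tau,\ \frac{\Delta_0}{\epsilon(M-K)}\ln\frac{2N}{\min\{K,\epsilon(M-K)\}}\Big\}\Big).
$$

In this range, causality and polynomial running time together cost only a constant factor.

Part (b), padded with zero gains, shows that the count in Theorem 2 has optimal order for a fixed delay set when $M=O(K)$, $\ln(N\tau)=O(\ln(N/K))$ and $\tau\ge\ln N$, with $N/K$ large. Part (c) shows that its fading assumption cannot be dropped.

## VI. Conclusions

In this paper, we quantified the value of slowly changing path delays without assuming anything about the path magnitudes. With time-varying Gaussian pilots, and in the range of Section V, each new delay costs $\Theta(\mathcal L/(\epsilon(M-K)))$ outages relative to oracle-LS. A causal polynomial-time receiver attains this cost. With time-invariant pilots, fast variation of the gains helps the receiver: under the hypotheses of Theorem 2 it keeps the number of failed slots logarithmic, whereas constant gains can force a power of $N/K$.

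The constants have not been optimized, and no simulations are reported. The analysis does not cover Fourier pilots or off-grid delays. For time-invariant pilots it gives a constant-factor distortion bound, and the factor $1+\epsilon$ remains open there.

## References

[1] X. Zhu, L. Dai, G. Gui, W. Dai, Z. Wang, and F. Adachi, "Structured matching pursuit for reconstruction of dynamic sparse channels," arXiv preprint, July 2015.

[2] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[4] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," in *Proc. IEEE FOCS*, 2011.

[5] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, 2010.

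[6] H. Mansour and R. Saab, "Recovery analysis for weighted ℓ1-minimization using the null space property," *Appl. Comput. Harmon. Anal.*, vol. 43, 2017.

[7] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS-based sparse signal sequence recovery," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[8] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518, 2016.

[9] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[10] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[11] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, 2012.

[12] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

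[13] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[14] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

[15] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[16] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] U. Haagerup and S. Thorbjørnsen, "Random matrices with complex Gaussian entries," *Expo. Math.*, vol. 21, 2003.
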